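# Beyond a Single Exponent: Adam's Convergent Phase Can Vanish on Superquadratic Losses in Two Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

On the one-dimensional loss $|x|^n$ with $n>2$, Adam has a convergent, spike-free phase bounded by $1-\beta_2\simeq\frac{2(n-2)}{n}(1-\beta_1)$. Its absence in neural networks has been attributed to their quadratic core. We study how far this phase extends beyond one dimension, keeping the same setting: constant learning rate, no stabilizer and no bias correction. For $\beta_2$ near one, the boundary is unchanged in every dimension when the loss has a positive definite leading form of degree $n>2$. A second exponent can remove the phase entirely. On the convex polynomial $x^4+x^2y^4+xy^6+y^8$, which has no quadratic core, Adam fails to converge from almost every initial state $(\theta,m,v)$, for all $\beta_1,\beta_2\in(0,1)$ and all learning rates. The same happens on convex losses whose exponent is arbitrarily close to $n$ on every ray from the minimizer, at every scale. For $\beta_2>\beta_1^2$ and large $n$, Adam on these losses also violates its stability condition infinitely often, again from almost every state. Finally, under arbitrarily small random relative errors in the updates, a convex analytic loss in generic orientation has a convergent phase if and only if it vanishes to the same order $n>2$ in every direction.

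## 1 Introduction

Adam's loss spikes are commonly explained by a race between two quantities. While gradients are small, the second moment decays and the effective learning rate grows. An instability begins when this rate overtakes the critical rate set by the curvature (Cohen et al., 2022). Near a superquadratic minimum the curvature also decays, so the critical rate can stay ahead forever.

Bai et al. (2026) made this precise for even monomials, and Tang, Chen and Liu (2026) extended it to $k|x|^n$ for real $n>2$. For $\beta_1>1/2$, Adam has an attracting family of convergent, eventually spike-free trajectories when

$$b_n:=\beta_1\beta_2^{-n/[2(n-2)]}<1 .$$

The curve $b_n=1$ is the *right boundary* of the phase diagram of Tang et al., with slope $C_R=2(n-2)/n$. They do not observe it in neural networks and trace this to the quadratic core of the measured loss slices. They also ask whether an optimizer could locate its phase boundary by estimating an effective exponent that varies with direction and scale.

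**We ask whether superquadratic growth suffices for the right boundary to exist.** In two dimensions it does not. Consider

$$L(x,y)=x^4+x^2y^4+xy^6+y^8. \tag{1}$$

This polynomial is convex, its Hessian vanishes at the minimizer, and its logarithmic slope is at least four at every point of every ray from the origin. The one-dimensional theory, applied to either of its exponents $4$ and $8$, predicts a convergent phase containing the default pair $(0.9,0.999)$. **We prove that its convergent phase is empty.**

The cause is a curved valley. The flat direction fixes how fast Adam approaches the minimizer, and it holds the stiff coordinate away from zero. The curvature across the valley then decays more slowly than the effective learning rate grows. An arbitrarily small gap between the two exponents is enough.

Our results fall into three groups. First, a single exponent gives the same right boundary in every dimension, for $\beta_2$ near one (Theorem 4). Second, on a class of planar convex losses with two exponents, exact Adam fails from almost every state for all hyperparameters (Theorem 6). For large exponents and $\beta_2>\beta_1^2$, we also obtain recurrent violations of the stability condition (Theorem 8). Third, under small random update errors, these are the only two outcomes for convex analytic losses in generic orientation (Theorem 10).

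## 2 Self-decay along convergent trajectories

Let $L\in C^2(\mathbb R^d)$ have its minimum $L(0)=0$ at the origin. Fix $\beta_1,\beta_2\in(0,1)$ and $\eta>0$, and write $\delta=1-\beta_1$, $\gamma=1-\beta_2$ and $g_t=\nabla L(\theta_t)$. With coordinatewise operations, the iteration is

$$m_{t+1}=\beta_1m_t+\delta g_t,\qquad v_{t+1}=\beta_2v_t+\gamma g_t^2,\qquad \theta_{t+1}=\theta_t-(1+\xi_{t+1})u_{t+1},\qquad u_t=\frac{\eta m_t}{\sqrt{v_t}} .$$

*Exact Adam* has $\xi_t=0$. An *$\varepsilon$-perturbed* trajectory has $\xi_t\in[-\varepsilon,\varepsilon]^d$, where $\varepsilon<1$. As in the one-dimensional theorems, there is no stabilizer and no bias correction. A positive stabilizer would cap the effective learning rate and change the asymptotics.

An initial state is a point $(\theta_0,m_0,v_0)\in\mathbb R^d\times\mathbb R^d\times(0,\infty)^d$, and "almost every" refers to Lebesgue measure on this space. A trajectory *converges* if $\theta_t\to0$. The stability ratio is

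$$S_t=\frac{\eta\delta}{2(1+\beta_1)}\,\lambda_{\max}\!\big(\operatorname{diag}(v_{t+1})^{-1/2}\,\nabla^2L(\theta_t)\big),$$

and the Edge-of-Stability condition is violated when $S_t>1$.

To separate self-decay from replenishment, put

$$\Lambda=\beta_2^{-1/2},\qquad \mu=\beta_1\Lambda,\qquad q_n=\Lambda^{-1/(n-2)},\qquad P_t=\frac{\eta\delta\Lambda^{1-t}}{\sqrt{v_t}},\qquad h(s)=\Big(1+\frac{\gamma s^2}{\eta^2\delta^2}\Big)^{-1/2}.$$

Then $b_n=\mu/q_n^2$, and the moment updates are exactly

$$f_t=\Lambda^tP_t\,g_t,\qquad u_{t+1}=h(f_t)(\mu u_t+f_t),\qquad P_{t+1}=h(f_t)P_t. \tag{2}$$

We identify the vector $P_t$ with a diagonal matrix when convenient.

Tang et al. prove self-decay in one dimension for trajectories that stay bounded after rescaling. The next lemma shows that convergence alone forces both properties.

**Lemma 1 (Self-decay).** Suppose that $|\nabla L(\theta)|\ge c|\theta|^{N-1}$ near the origin, with $c>0$ and $N>2$. Along every convergent exact or perturbed trajectory, $P_t$ tends to a limit with positive entries, and $|\theta_t|+|u_t|+|f_t|=O(q_N^t)$.

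**Lemma 2 (Nonconvergence is macroscopic).** If $\limsup_t|u_{t,i}|<\eta\delta/(1+\mu)$, then $g_{t,i}\to0$. Consequently, if $L$ is convex with a unique minimizer, every nonconvergent $\varepsilon$-perturbed trajectory satisfies

$$\limsup_t\|\theta_t\|_\infty\ge\frac{(1-\varepsilon)\eta\delta}{2(1+\mu)} .$$

**Lemma 3 (Volume contraction).** Let $A$ be a Borel set of initial states of exact Adam, and let $A_t$ be its image at time $t$ in the coordinates $(\theta,u,P)$. If all entries of $P$ are at least $1/C$ on $A_t$, then $\operatorname{vol}A\le C'\mu^{-dt}\operatorname{vol}A_t$, where $C'$ is independent of $t$ and $A$.

The three lemmas are proved in Appendix A.1. By Lemma 3, a set of trajectories is null if its volume shrinks faster than $\mu^{dt}$ while $P_t$ stays bounded below.

## 3 One exponent: the right boundary in every dimension

**Theorem 4 (Right boundary for a single exponent).** Let $Q\in C^2(\mathbb R^d)$ be positively homogeneous of degree $n>2$ and positive away from the origin. Suppose that $\nabla^jL=\nabla^jQ+o(|\theta|^{n-j})$ as $\theta\to0$, for $j=1,2$.

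1. If $b_n>1$, exact Adam converges only from a null set of initial states.
2. There is $\gamma_0(Q)>0$ with the following property. If $b_n<1$ and $\gamma\le\gamma_0$, there are $\varepsilon>0$ and a nonempty open set of initial states from which every $\varepsilon$-perturbed trajectory satisfies $\theta_t=O(q_n^t)$ and $S_t<1$ for all $t$.

*Proof sketch.* Lemma 1 confines convergent trajectories to sets of volume $O(q_n^{2dt})$, and Lemma 3 gives the first claim. For the second, we choose the limiting preconditioner so that the rescaled dynamics have a nondegenerate fixed point. Its linearization splits into $d$ blocks, each with determinant $b_n$. See Appendix A.2.

Thus $C_R=2(n-2)/n$ depends neither on the dimension nor on the shape of $Q$.

## 4 Two exponents: planar losses with no right boundary

**Definition 5 (Curved valley).** Let $n>2$, $\tau>1$ and $N=n\tau$. A convex function $L\in C^2(\mathbb R^2)$ that is positive away from the origin is a *curved valley with exponents $n<N$* if

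- $L(s^\tau x,sy)=s^NL(x,y)$ for all $s>0$;
- $L(x,-y)=L(x,y)$;
- $L_{xx}>0$ away from the origin, and $L_x(0,1)>0$.

The last inequality places the valley floor on a curve $x=-c_0|y|^\tau$ with $c_0>0$.

**Theorem 6 (The convergent phase is empty).** On a curved valley, for all $\beta_1,\beta_2\in(0,1)$ and $\eta>0$, exact Adam satisfies

$$\limsup_t\|\theta_t\|_\infty\ge\frac{\eta(1-\beta_1)}{2(1+\beta_1/\sqrt{\beta_2})}$$

for almost every initial state.

*Proof sketch.* A convergent trajectory has $y_t=O(q_N^t)$ and follows the valley floor. If $y_t=o(q_N^t)$, the force on $y$ is negligible, and $y$ must coast to zero on momentum alone. Such trajectories lose volume too quickly. Otherwise there are arbitrarily long time windows on which the preconditioned curvature across the valley is exponentially large at every step. The bend in the floor rules out even one exceptional step. Surviving a window of length $k$ at time $T$ fixes one coordinate to accuracy $e^{-ckT}$, which beats the volume contraction when $k$ is large. See Appendix A.4.

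To measure superquadratic growth, we use the effective exponent of Tang et al. along rays from the minimizer:

$$n_{\rm eff}(\theta)=\frac{\mathrm d\log L(r\theta)}{\mathrm d\log r}\bigg|_{r=1}=\frac{\theta\cdot\nabla L(\theta)}{L(\theta)} .$$

For $\tau\ge1$, define

$$L_{n,\tau}(x,y)=\big(x^2+|y|^{2\tau}\big)^{n/2}+\big(x+|y|^\tau\big)_+^n+\big(x-|y|^\tau\big)_+^n .$$

**Corollary 7 (The exponent does not determine the boundary).** The polynomial (1) is a curved valley with $n_{\rm eff}\ge4$. For every $n>2$ and $\tau>1$, the loss $L_{n,\tau}$ is a curved valley with

$$n\le n_{\rm eff}(\theta)\le n+2n(\tau-1)\qquad\text{for all }\theta\ne0 .$$

Theorem 6 applies to these losses, whereas Theorem 4 applies to $L_{n,1}$.

Appendix A.5 verifies the hypotheses. **The boundary coefficient is therefore $2(n-2)/n$ at $\tau=1$ and zero for every $\tau>1$.** Knowing $n_{\rm eff}$ to any fixed positive accuracy, in all directions and at all scales, does not reveal whether a convergent phase exists.

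The one-dimensional theorem is phrased in terms of the stability threshold, and that conclusion fails as well. The regions $b_n<1$ increase with $n$, and their union is $\beta_2>\beta_1^2$.

**Theorem 8 (Recurrent violations of the stability condition).** Let $\beta_2>\beta_1^2$. There is $c=c(\beta_1,\beta_2,\eta)>0$ such that, for all $n>2$ and $1<\tau\le2$, exact Adam on $L_{n,\tau}$ satisfies

$$\limsup_tS_t\ge c\,(n-1)$$

for almost every initial state. In particular, for all large $n$ we have $b_n<1$, yet $S_t>1$ infinitely often for almost every initial state.

*Proof sketch.* Trajectories enter a box that does not depend on $n$. Inside it, a summation identity shows that $\limsup S_t<c(n-1)$ forces convergence, which Theorem 6 excludes. See Appendix A.6.

## 5 A dichotomy for convex analytic losses

Theorem 6 uses a reflection symmetry and allows a null set of exceptional states. With arbitrarily small errors in the updates, we can treat generically oriented convex analytic losses in any dimension, from every nontrivial state.

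Let $L$ be convex and real-analytic on $\mathbb R^d$, with unique minimizer $0$. Let $Q$ be its lowest-order nonzero Taylor form, of degree $n$. Then $Q$ is convex and nonnegative, and its zero set $F$ is a linear subspace. The loss vanishes to order exactly $n$ in every direction outside $F$, and to higher order in $F$.

**Definition 9 (Generic orientation).** The loss is *generically oriented* if $F$ contains no coordinate axis, and either $F=\{0\}$ or $F$ contains a vector with no zero entry.

Almost every rotation of any such loss is generically oriented. We take the errors $\xi_t$ to be independent and uniform on $[-\varepsilon,\varepsilon]^d$. This is a simple model of relative rounding error, in the spirit of Higham and Mary (2019).

**Theorem 10 (Dichotomy).** Let $L$ be as above and generically oriented.

1. If $n>2$ and $F=\{0\}$, Adam converges from an open set of states whenever $b_n<1$, $\gamma\le\gamma_0(Q)$ and $\varepsilon$ is sufficiently small.
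2. Otherwise, for all $\beta_1,\beta_2,\varepsilon\in(0,1)$, all $\eta>0$, and every initial state with $(\theta_0,m_0)\ne(0,0)$, Adam converges with probability zero.

*Proof sketch.* Part 1 follows from Theorem 4. In part 2, a trajectory that lingers in flat directions is thrown out by the stiff ones, so convergence must occur at rate $q_n^t$ or faster. At that scale there is no restoring force along $F$, and errors in those directions are never corrected. See Appendix A.7.

Part 2 covers the usual initialization $m_0=v_0=0$ whenever $g_0$ has no zero entry, because the state after one step is then admissible. Lemma 2 bounds the size of the recurring excursions from below.

For example, Theorem 4 applies to each coordinate of $x^4+y^6$ and gives a convergent phase for $\beta_1<\beta_2$ and $\beta_2$ near one, robust to small errors. **With random errors of any positive size, rotating this loss by any angle that is not a multiple of $\pi/2$ removes the phase.**

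## 6 Conclusion and outlook

The right boundary extends to every dimension when one exponent governs all directions. It can disappear as soon as a second exponent is present, even when the two are arbitrarily close. A quadratic core is therefore only one of the obstructions to Adam's convergent phase.

Our results do not concern the left boundary of Tang et al. They also do not decide whether the recurring excursions are separated spikes or sustained oscillations. We leave three problems open.

1. Does Theorem 10 hold for exact Adam and almost every initial state?
2. Is the stability condition violated infinitely often for small exponents, such as those of (1)? The constant in Theorem 8 is too crude to decide this.
3. Can momentum parameters that adapt over time restore exponential convergence in a curved valley?

## 7 Related work

**Adam at degenerate minima.** The closest results are those of Bai et al. (2026) and Tang et al. (2026). The threshold $b_n=1$, the rescaling by $q_n^t$ and the local stability analysis in one dimension are theirs. Bai et al. also treat higher-order scalar perturbations of a monomial. Theorem 4 extends this analysis to several variables, and Theorems 6, 8 and 10 show where the extension stops.

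**Nonconvergence and the Edge of Stability.** Bock and Weiß (2022) exhibit Adam cycles on quadratics. Fong and Yang (2026) analyze the feedback that drives Adam toward its stability threshold, and Loh et al. (2026) prove instability of RMSProp beyond a step-size threshold on positive definite quadratics. These instability results rely on nonzero curvature at the minimizer, which our examples lack.

**Ravines.** Davis, Drusvyatskiy and Jiang (2024) obtain nearly linear convergence under fourth-order growth by alternating short and long gradient steps. Their ravines have quadratic walls. Our valleys are superquadratic in both directions, and Adam's self-decay supplies only steps of steadily increasing effective learning rate.

**Techniques.** Avoidance of unstable equilibria under noise goes back to Pemantle (1990), and Lee et al. (2016) give an almost-everywhere version for gradient descent. Our rescaled trajectories need not approach an equilibrium, so we use volume estimates and conditional probabilities instead. Lemma 11 is a Poincaré–Perron type statement. The momentum decomposition in Appendix A.6 follows the regret analysis of Alacaoglu et al. (2020).

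## A Proofs

The letters $c$ and $C$ denote positive constants that may change from line to line. In statements about a single trajectory, they may depend on that trajectory.

### A.1 Proofs of Lemmas 1–3

**Lemma 1.** Convergence gives $u_t\to0$. By (2),

$$h(f_t)f_t=u_{t+1}-\mu h(f_t)u_t\to0 .$$

Since $s\mapsto sh(s)$ is odd and strictly increasing, $f_t\to0$. Hence $P_{t+1}/P_t\to1$, and $|g_t|\le\Lambda^{-t}e^{o(t)}$. The gradient bound shows that $\theta_t$ decays exponentially. So do $u_t$ and

$$f_t=u_{t+1}/h(f_t)-\mu u_t. \tag{3}$$

Therefore $P_t=P_0\prod_{s<t}h(f_s)$ has a limit with positive entries.

Put $a_t=|\theta_t|/q_N^t$. Since $\Lambda^{-t}=q_N^{(N-2)t}$, equation (3) and the gradient bound give

$$a_t^{N-1}\le C\max(a_{t-1},a_t,a_{t+1})$$

for large $t$. If $a_t$ were unbounded, some late $t$ would have $a_t\ge a_{t-1}$ and $a_t^{N-2}>2C$. Then $a_{t+1}\ge a_t^{N-1}/C>a_t$, and the same conditions would hold at $t+1$. The resulting doubly exponential growth contradicts $a_t=O(q_N^{-t})$. Thus $a_t$ is bounded, and the bounds on $u_t$ and $f_t$ follow. ∎

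**Lemma 2.** Work in coordinate $i$. By (2),

$$\frac{\eta\delta g_t}{\sqrt{v_{t+1}}}=u_{t+1}-\mu h(f_t)u_t .$$

The hypothesis gives $g_t^2\le\sigma v_{t+1}$ for some $\sigma<1$ and all large $t$. Thus $v_{t+1}\le\frac{1-\gamma}{1-\gamma\sigma}v_t$, so $v_t\to0$ and $g_t\to0$.

For convex $L$ with a unique minimizer, $|\nabla L(\theta)|\ge L(\theta)/|\theta|$ is bounded below outside every neighborhood of zero. A nonconvergent trajectory therefore has $\limsup\|u_t\|_\infty\ge\eta\delta/(1+\mu)$. Finally, $\|\theta_t-\theta_{t-1}\|_\infty\ge(1-\varepsilon)\|u_t\|_\infty$. ∎

**Lemma 3.** One step first updates $(m,v)$ at fixed $\theta$ and then translates $\theta$ at fixed $(m,v)$. It is an injective $C^1$ map with Jacobian determinant $(\beta_1\beta_2)^d$. At time $t$, each coordinate satisfies

$$m=\delta\Lambda^{1-t}u/P,\qquad v=\eta^2\delta^2\Lambda^{2-2t}P^{-2},$$

so $\mathrm dm\,\mathrm dv=c\,\Lambda^{-3t}P^{-4}\,\mathrm du\,\mathrm dP$. Since $\beta_1\beta_2\Lambda^3=\mu$, we obtain

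$$\operatorname{vol}A=c^d\mu^{-dt}\int_{A_t}\prod_iP_i^{-4}\,\mathrm d\theta\,\mathrm du\,\mathrm dP .\qquad∎$$

### A.2 Proof of Theorem 4

Write $q=q_n$ and $b=b_n$.

**Part 1.** Euler's identity $\theta\cdot\nabla Q=nQ$ shows that Lemma 1 applies with $N=n$. The convergent states are therefore covered by the sets, indexed by integers $C$, on which

$$|\theta_t|+|u_t|\le Cq^t,\qquad C^{-1}\le P_t\le C\qquad\text{for all }t .$$

By Lemma 3, each set has volume $O(\mu^{-dt}q^{2dt})=O(b^{-dt})$ for every $t$. It is null when $b>1$.

**Part 2.** We first find a positive diagonal matrix $W$ and a point $X_*\ne0$ such that

$$\nabla Q(X_*)=WX_*,\qquad \nabla^2Q(X_*)\succ W. \tag{4}$$

Let $s(X)=(X_i^2/2)_i$ and $\psi(w)=\max_X[w\cdot s(X)-Q(X)]$. This function is finite and convex. By Alexandrov's theorem, it has a second-order expansion at almost every point. Choose such a point $w$ with positive entries, and let $X_*$ be a maximizer. Since $n>2$, we have $\psi(w)>0$ and hence $X_*\ne0$.

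The vector $s_*=s(X_*)$ is a subgradient of $\psi$ at $w$, so $\psi(w+z)\le\psi(w)+s_*\cdot z+C|z|^2$ for small $z$. Combining this with the definition of $\psi(w+z)$ gives

$$Q(X)-w\cdot s(X)+\psi(w)\ge z\cdot(s(X)-s_*)-C|z|^2 .$$

For $X$ near $X_*$, take $z=(s(X)-s_*)/(2C)$. The right side becomes $|s(X)-s_*|^2/(4C)$, which gives quadratic growth in every coordinate with $X_{*,i}\ne0$. Form $W$ from $w$ by halving the remaining entries. Then $Q(X)-\frac12X^\top WX$ has quadratic growth at $X_*$ in all coordinates, which proves (4).

The eigenvalues $k$ of $W^{-1}\nabla^2Q(X_*)$ lie in $(1,K]$ for some $K$. Choose $\gamma_0$ so that $\gamma\le\gamma_0$ implies $K(1-q)\le q$. Assume $b<1$, so that $\mu<q$, and set

$$\sigma=(q-\mu)(1-q)/q\in(0,1-q),\qquad P_*=\sigma W^{-1}.$$

In the variables $(X_t,U_t)=(\theta_t,u_t)/q^t$, the limiting map associated with (2) is

$$U'=\big(\mu U+P_*\nabla Q(X)\big)/q,\qquad X'=X/q-U' .$$

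It fixes $(X_*,(q^{-1}-1)X_*)$. Its derivative there splits into $2\times2$ blocks with determinant $b$ and trace $1+b-\sigma(k-1)/q$. Since $0<b<1$ and $0<\sigma(k-1)/q<1$, the Jury conditions place all eigenvalues inside the unit disk. The limiting stability ratio at the fixed point is $\sigma K/[2(1+\beta_1)]<1/2$.

Choose a norm and a small closed ball around the fixed point on which the limiting map is a contraction and its stability ratio is below $1/2$. On this ball, for $P_t$ near $P_*$, the actual step differs from the limiting map by at most $C(|P_t-P_*|+\varepsilon)+o(1)$ as $t\to\infty$. Also $|P_{t+1}-P_t|\le Cq^{2t}$.

Take $T$ large and $\varepsilon$ small. By induction, every trajectory that is inside the ball at time $T$, with $P_T$ sufficiently close to $P_*$, stays in the ball and has $S_t<1$. These states form an open set. Adam is autonomous in $(\theta,m,v)$, so they can be used as initial states. ∎

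### A.3 Trajectories with negligible force

**Lemma 11 (Coasting).** Suppose that $\theta_{t+1}=\theta_t-(1+\xi_{t+1})u_{t+1}$ with $\|\xi_t\|_\infty<1$, that

$$u_{t+1}=\mu u_t+o(|\theta_t|+|u_t|),$$

and that $Z_t=|\theta_t|+|u_t|$ tends to zero exponentially. Then $Z_t=O(\bar\mu^t)$ for every $\bar\mu>\mu$. Moreover, there are $r<1$ and $C$ such that $Z_s\le Cr^{s-t}Z_t$ for all large $t$ and all $s\ge t$.

*Proof.* If $u_t$ is eventually zero, so is $\theta_t$, and there is nothing to prove. Otherwise choose $r<1$ with $r\ne\mu$ and $|u_t|=o(r^t)$. Call $t$ *good* if $|u_s|\le r^{s-t}|u_t|$ for all $s\ge t$. Maximizing $|u_s|r^{-s}$ over tails produces infinitely many good times, and $u_t\ne0$ at each of them.

We have $|\theta_t|\le2\sum_{s>t}|u_s|$. This is at most $C|u_t|$ if $t$ is good, and at most $C|u_{t+1}|$ if $t+1$ is good. In both cases,

$$|u_{t+1}|=(\mu+o(1))|u_t| .$$

Applying this at good times gives $\mu\le r$, hence $\mu<r$. Applying it just before a late good time shows that the preceding time is also good. Thus all large times are good, and both claims follow. ∎

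### A.4 Proof of Theorem 6

By Lemma 2, it suffices to show that the convergent states form a null set. Put $q=q_N$ and $\rho(x,y)=|x|+|y|^\tau$. Scaling and compactness give

$$L\asymp\rho^n,\qquad |L_x|\le C\rho^{n-1},\qquad L_{xx}\asymp\rho^{n-2},\qquad L_{yy}\le C\rho^{(N-2)/\tau}. \tag{5}$$

Evenness gives $L_y(x,0)=0$, so $|L_y|\le C|y|\rho^{(N-2)/\tau}$. For each $y$, the function $L(\cdot,y)$ is strictly convex and coercive. Since $L_x(0,1)>0$, the zero set of $L_x$ is $\{x=-c_0|y|^\tau\}$ with $c_0>0$. Finally, $|\nabla L|\ge L/|\theta|\ge c|\theta|^{N-1}$ near zero, so Lemma 1 applies.

**Step 1: convergent trajectories follow the floor.** Convexity and Lemma 1 give

$$L(\theta_t)\le\theta_t\cdot g_t=O(q^{2t}\Lambda^{-t})=O(q^{Nt}).$$

Thus $\rho(\theta_t)=O(q^{\tau t})$. Define

$$X_t=x_t/q^{\tau t},\qquad Y_t=y_t/q^t,\qquad \rho_t=\rho(X_t,Y_t),\qquad \omega_t=q^{2(\tau-1)t}.$$

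The first three sequences are bounded, and $\omega_t\to0$. Dividing the $x$-component of (3) by $q^{\tau t}$ gives

$$\frac{P_t^x\,L_x(X_t,Y_t)}{\omega_t}=(1+\mu)X_t-q^\tau X_{t+1}-\mu q^{-\tau}X_{t-1}+o(1). \tag{6}$$

Hence $L_x(X_t,Y_t)\to0$. By compactness,

$$X_t+c_0|Y_t|^\tau\to0. \tag{7}$$

Scaling also gives

$$\Lambda^tL_{xx}(\theta_t)\asymp\rho_t^{\,n-2}/\omega_t,\qquad |f_t^y|\le C\rho_t^{(N-2)/\tau}|y_t|. \tag{8}$$

**Step 2: trajectories with $Y_t\to0$ form a null set.** In this case (7) gives $\rho_t\to0$, so $f_t^y=o(|y_t|)$. Apply Lemma 11 to the $y$-coordinate with $\bar\mu=\mu/q$. For some integer $C$ and all $t$,

$$|x_t|+|u_t^x|\le Cq^{\tau t},\qquad |y_t|+|u_t^y|\le C(\mu/q)^t,\qquad C^{-1}\le P_t\le C .$$

For fixed $C$, these inequalities define a set of volume $O(\omega_t\mu^{2t})$ at time $t$. By Lemma 3, the corresponding initial states have volume $O(\omega_t)$ for every $t$, so they form a null set.

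**Step 3: all other convergent trajectories have long unstable windows.** Put $\zeta=q^{-2(\tau-1)/n}>1$, and fix an integer $k$ with $\mu^2\zeta^k>1$. Suppose that $\limsup|Y_t|>0$. We claim that, for infinitely many $T$,

$$\Lambda^tL_{xx}(\theta_t)\ge\zeta^T\qquad\text{for all }T\le t\le T+k. \tag{9}$$

By (2) and (8), $|Y_{t+1}|\le C(|Y_t|+|Y_{t-1}|)$. Consider windows that end at times when $|Y_t|$ exceeds half its limit superior. There is $c_1>0$ such that $|Y_t|+|Y_{t-1}|\ge c_1$ throughout each of them.

Take a time $t$ in a late window. If $\rho_t$ is below a sufficiently small constant, then $|Y_{t-1}|\ge c_1/2$. By (7),

$$-X_{t-1}\ge c_0(c_1/2)^\tau-o(1),\qquad -X_{t+1}\ge-o(1).$$

Since $|X_t|\le\rho_t$, the right side of (6) is then bounded below by a positive constant. By (5), $\rho_t^{n-1}\ge c\,\omega_t$. This inequality also holds when $\rho_t$ is not small. Now (8) gives

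$$\Lambda^tL_{xx}(\theta_t)\ge c\,\omega_t^{-1/(n-1)},$$

which exceeds $\omega_t^{-1/n}=\zeta^t$ for large $t$. This proves (9).

**Step 4: few states survive an unstable window.** Fix an integer $C_0$. Let $B_T$ be the set of initial states that satisfy (9) and, for all $t$,

$$\rho(\theta_t)\le C_0q^{\tau t},\qquad |u_t|+|f_t|\le C_0q^t,\qquad C_0^{-1}\le P_t\le C_0 .$$

All estimates in this step are uniform over $B_T$, and $o(1)$ refers to $T\to\infty$.

Take two trajectories from $B_T$ whose states $(\theta,u,P)$ at time $T$ differ only in $x$. Mark the second by a prime, and write $\Delta$ for differences. We show by induction over the window that

$$\|\Delta(\theta_t,u_t,P_t)\|_\infty\le2|\Delta x_t|,\qquad |\Delta x_{t+1}|\ge c\,\zeta^T|\Delta x_t|. \tag{10}$$

Let $H$ be $\Lambda^t$ times the average Hessian on the segment from $\theta_t$ to $\theta_t'$. The function $\rho$ is convex, so (5) gives $H_{yy}\le C$. An affine function on $[0,1]$ has modulus at least half its maximum modulus on an interval of length $1/4$. Apply this to the coordinate that dominates $\rho(\theta_t)$. With (5) and (9), we obtain

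$$K:=H_{xx}\ge c\,\Lambda^t\rho(\theta_t)^{n-2}\ge c\,\zeta^T .$$

Convexity of $L$ gives $|H_{xy}|\le C\sqrt K$.

We have $\Delta f_t=P_tH\Delta\theta_t+(f_t'/P_t')\Delta P_t$. The first inequality in (10) therefore implies

$$\Delta f_t^x=(1+o(1))P_t^xK\,\Delta x_t,\qquad \Delta f_t^y=O(\sqrt K)\,|\Delta x_t| .$$

Since $h(0)=1$ and $h'(0)=0$, the mean value theorem applied to (2) gives, in each coordinate,

$$\Delta u_{t+1}=(1+o(1))\Delta f_t+O(|\Delta u_t|),\qquad \Delta P_{t+1}=o(1)\Delta f_t+O(|\Delta P_t|).$$

Thus $\Delta u^x_{t+1}$ and $-\Delta x_{t+1}$ both equal $(1+o(1))P_t^xK\Delta x_t$. Every other component of the difference at time $t+1$ is $o(K)|\Delta x_t|$. This proves the second inequality in (10) at time $t$ and the first at time $t+1$.

Both trajectories are bounded, so (10) yields $|\Delta x_T|\le C\zeta^{-kT}$. The image of $B_T$ at time $T$ therefore meets each line parallel to the $x$-axis in a set of diameter $O(\zeta^{-kT})$. Its other five coordinates lie in a fixed box. Fubini's theorem and Lemma 3 give

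$$\operatorname{vol}B_T=O\big((\mu^2\zeta^k)^{-T}\big).$$

This is summable, so the states belonging to infinitely many $B_T$ form a null set. By Step 3, the union of these null sets over $C_0$ contains every convergent state not covered by Step 2. ∎

### A.5 Proof of Corollary 7

**The polynomial.** Take $n=4$ and $\tau=2$. Scaling and evenness are immediate, and $L=x^4+y^4(x^2+xy^2+y^4)$ is positive away from zero. We have $L_x(0,1)=1$ and

$$L_{xx}=12x^2+2y^4,\qquad L_{yy}=y^2(12x^2+30xy^2+56y^4)\ge37y^6 .$$

By Cauchy–Schwarz,

$$L_{xy}^2=y^6(8x+6y^2)^2\le\Big(\frac{64}{12}+\frac{36}{2}\Big)y^6L_{xx}\le L_{xx}L_{yy},$$

so $L$ is convex. Finally, $\theta\cdot\nabla L-4L=y^4(2x^2+3xy^2+4y^4)\ge0$.

**The family.** Write $L_{n,\tau}(x,y)=\Phi(x,|y|^\tau)$, where

$$\Phi(x,z)=(x^2+z^2)^{n/2}+(x+z)_+^n+(x-z)_+^n .$$

The function $\Phi$ is $C^2$, homogeneous of degree $n$, and even in $z$. In particular, $L_{n,1}=\Phi$ satisfies the hypotheses of Theorem 4.

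Let $\tau>1$. Evenness gives $\Phi_z=O(|z|)$ locally. Both terms in the chain-rule expression for $L_{yy}$ are then $O(|y|^{2\tau-2})$, and $L_{xy}=O(|y|^{\tau-1})$. Hence $L_{n,\tau}\in C^2$.

The function $\Phi^{1/n}$ is an $\ell_n$ norm of three nonnegative convex functions. It is convex and even in $z$, hence nondecreasing in $z\ge0$. Thus $L_{n,\tau}^{1/n}$ is convex, and so is $L_{n,\tau}$. The first summand gives positivity and $L_{xx}>0$ away from zero. Also $L_x(0,1)=n$.

With $z=|y|^\tau$, Euler's identity gives $n_{\rm eff}=n+(\tau-1)z\Phi_z/\Phi$. The bounds $0\le\Phi_z\le2n\Phi^{(n-1)/n}$ and $z\le\Phi^{1/n}$ finish the proof. ∎

### A.6 Proof of Theorem 8

Here $\mu<1$ and $L=L_{n,\tau}$.

**Step 1: a box independent of $n$.** In each coordinate, (2) gives $|u_{t+1}|\le\mu|u_t|+\eta\delta/\sqrt\gamma$. Thus eventually

$$\|u_t\|_\infty\le U:=\frac{2\eta\delta}{(1-\mu)\sqrt\gamma}.$$

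Suppose that, for large $t$, $\theta_{t,i}\ge a$ implies $g_{t,i}\ge1$. We claim that $\limsup\theta_{t,i}\le a+U/(1-\mu)$. Put

$$w_t=(-u_{t,i})_+,\qquad E_t=\theta_{t,i}+\frac{\mu w_t}{1-\mu}.$$

If $\theta_{t,i}\ge a$, then $w_{t+1}\le\mu w_t$ and $E_{t+1}\le E_t$. If $\theta_{t,i}<a$, then $E_{t+1}\le a+U/(1-\mu)$. The claim follows if the second case occurs infinitely often. Otherwise $w_t\to0$ and $E_t$ converges, so $u_{t,i}\to0$. Lemma 2 then gives $g_{t,i}\to0$, a contradiction. The same argument applies with both signs reversed.

Direct differentiation shows that $\pm L_y\ge1$ when $\pm y\ge1$. It also shows that $L_x\ge1$ when $x\ge1$, and $L_x\le-1$ when $x\le-\max(1,|y|^\tau)$. Set $B_0=2+U/(1-\mu)$. Applying the claim first to $y$ and then to $x$, and using $\tau\le2$, we get

$$\|\theta_t\|_\infty\le B:=B_0^2+B_0\qquad\text{for large }t .$$

In particular, $m_t$ and $v_t$ are bounded.

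**Step 2: a summation identity.** Put $V_t=\sqrt{v_t}/\eta$, $K_t=m_t\cdot u_t$ and $G_t=\sum_ig_{t,i}^2/V_{t+1,i}$. Jensen's inequality and $V_{t+1}\ge V_t/\Lambda$ give $K_{t+1}\le\mu K_t+\delta G_t$. The update rules give

$$\delta\,g_t\cdot\theta_t=m_{t+1}\cdot\theta_t-\beta_1m_t\cdot\theta_{t-1}+\beta_1K_t,$$

$$2m_{t+1}\cdot\theta_t=V_{t+1}\cdot(\theta_t^2-\theta_{t+1}^2)+K_{t+1}.$$

Moreover, $V_{t+1}-V_t\le\gamma g_t^2/(\eta^2V_{t+1})$ in each coordinate. Sum over $t\le T$. The boundary terms are bounded in $T$, so

$$\sum_{t\le T}g_t\cdot\theta_t\le O(1)+A\sum_{t\le T}G_t,\qquad A=\frac{1+\beta_1}{2(1-\mu)}+\frac{\gamma B^2}{2\eta^2}. \tag{11}$$

**Step 3: small stability ratios force convergence.** Away from zero, convexity of $L^{1/n}$ gives

$$\nabla^2L\succeq\frac{n-1}{n}\,\frac{\nabla L\,\nabla L^\top}{L},\qquad \theta\cdot\nabla L\ge nL .$$

Hence

$$(n-1)G_t\le\frac{2(1+\beta_1)}{\delta}\,S_t\;g_t\cdot\theta_t .$$

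Set $c=\delta/[2(1+\beta_1)A]$. If $\limsup S_t<c(n-1)$, the last sum in (11) can be absorbed into the left side. Then $\sum_tL(\theta_t)<\infty$, and the trajectory converges. By Theorem 6, this occurs only on a null set. ∎

### A.7 Proof of Theorem 10

Part 1 is a case of Theorem 4. For part 2, we use three standard results.

- **Łojasiewicz inequality.** An analytic function with an isolated zero at the origin satisfies $|L(\theta)|\ge c|\theta|^N$ nearby, for some $N>2$. With convexity, this gives the hypothesis of Lemma 1.
- **Sublevel estimate** (see Carbery et al., 1999). If $\phi$ is smooth and $|\phi^{(j)}|\ge c$ on an interval, with $j\ge1$, then $\{|\phi|\le\lambda\}$ has measure at most $C_j(\lambda/c)^{1/j}$ in that interval.
- **Lévy's zero–one law.** With $\mathcal F_t=\sigma(\xi_1,\dots,\xi_t)$, we have $\mathbb P(E\mid\mathcal F_t)\to1$ almost surely on any event $E$ determined by the errors.

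Note that $u_t$ is $\mathcal F_{t-1}$-measurable. Also, $Z_t=|\theta_t|+|u_t|$ never vanishes: by (2), $Z_{t+1}=0$ would imply $Z_t=0$.

**Step 1: convergence must be fast.** Generic orientation gives $\partial_i^nL(0)>0$ for every $i$. Fix a cube around zero on which all these derivatives are bounded below by a positive constant. By Lemma 1, the convergence event is covered by countably many events $E$ of the following form: for all $t\ge T$, the iterate lies in the cube, $|u_t|\le C$, $P_t\ge1/C$ and $h(f_t)\ge1/2$.

Fix such an event and a coordinate $i$. For $t\ge T$ with $u_{t,i}\ne0$, put $\kappa_t=\Lambda^t|u_{t,i}|^{n-2}$. Say that *doubling fails* at $t$ if $|u_{t+1,i}|<2|u_{t,i}|$. On $E$, failure and (3) imply that

$$\theta_t\text{ lies in the cube},\qquad |\partial_iL(\theta_t)|\le C\Lambda^{-t}|u_{t,i}|. \tag{12}$$

Conditional on $\mathcal F_{t-1}$ and the other entries of $\xi_t$, the coordinate $\theta_{t,i}$ is uniform on an interval of length $2\varepsilon|u_{t,i}|$. By the sublevel estimate with $j=n-1$, the conditional probability of (12) is at most $C\kappa_t^{-1/(n-1)}$.

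On $E$ the steps are bounded, so doubling fails at some first time $s\ge t$. At that time $\kappa_s\ge\Lambda^{s-t}\kappa_t$. Summing over $s$ gives

$$\mathbb P(E\mid\mathcal F_{t-1})\le C\kappa_t^{-1/(n-1)}\qquad\text{whenever }u_{t,i}\ne0 .$$

By Lévy's law, almost surely on $E$, $\kappa_t$ is bounded over these times.

If $n=2$, it follows that $u_t=0$ eventually. On the convergence event this forces $Z_t=0$, which is impossible. This settles the case $n=2$. If $n>2$, we conclude that $R_t:=Z_t/q_n^t$ is bounded almost surely on the convergence event.

**Step 2: a limiting system that tolerates every error sequence.** Assume $n>2$ and $F\ne\{0\}$. Along a convergent trajectory, $|f_t|\le CR_t^{n-2}|\theta_t|$, so Lemma 11 applies whenever $R_t\to0$. Up to a null set, the convergence event is therefore covered by countably many events on which $R_t\le C$ and $P_t\ge1/C$ for all $t$, and one of the following holds:

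- (a) $\limsup R_t>0$;
- (b) $Z_s\le Cr^{s-t}Z_t$ for all $s\ge t\ge T$, with fixed $T$ and rational $r<1$.

Suppose that one such event $E$ has positive probability. Choose a sample path in $E$ along which $\mathbb P(E\mid\mathcal F_t)\to1$, where the conditional probability is computed by integrating over future errors. Choose times $t_j\to\infty$, with $R_{t_j}$ bounded below in case (a), such that

$$(\theta_{t_j},u_{t_j})/Z_{t_j}\to(\hat\theta_0,\hat u_0)\ne0,\qquad R_{t_j}^{n-2}\to\lambda\ge0,\qquad P_{t_j}\to P>0 .$$

Every continuation of this path after $t_j$ that lies in $E$ satisfies

$$Z_{t_j+s}\le C'r^sZ_{t_j}\qquad(s\ge0),$$

where $C'$ is independent of $j$, and $r=q_n$ in case (a).

Divide the variables by $Z_{t_j}$. Since $\Lambda^tZ_t^{n-2}=R_t^{n-2}$, any fixed number of subsequent steps converges, uniformly in the errors, to those of

$$\hat u_{s+1}=\mu\hat u_s+\lambda\Lambda^sP\nabla Q(\hat\theta_s),\qquad \hat\theta_{s+1}=\hat\theta_s-(1+\xi_{s+1})\hat u_{s+1}. \tag{13}$$

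Suppose that some admissible error sequence made (13) violate $|\hat\theta_s|+|\hat u_s|\le C'r^s$. By continuity, the violation would persist on a set of errors of positive probability. This would keep $\mathbb P(E\mid\mathcal F_{t_j})$ bounded away from one. Hence (13) converges to zero for **every** error sequence in $[-\varepsilon,\varepsilon]^d$.

**Step 3: no nonzero state has this property.** Choose $a\in F$ with no zero entry. A convex function that is constant on one line is constant on every parallel line, so $a\cdot\nabla Q\equiv0$. Put $\ell(\theta)=a^\top P^{-1}\theta$. Equation (13) gives $\ell(\hat u_s)=\mu^s\ell(\hat u_0)$ regardless of the errors, and therefore

$$\ell(\hat\theta_s)=\ell(\hat\theta_0)-\sum_{j=1}^s\mu^j\ell(\hat u_0)-\sum_{j=1}^s\ell(\xi_j\hat u_j).$$

Compare the error-free orbit with an orbit that has a single error $\xi_j$ at step $j\ge1$. They share the same $\hat u_j$, and their values of $\ell(\hat\theta_s)$ differ by $\ell(\xi_j\hat u_j)$ for all $s\ge j$. Both orbits converge to zero, so this difference vanishes for every $\xi_j$.

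Since $a$ has no zero entry, $\hat u_j=0$ for all $j\ge1$ on the error-free orbit. Its position is then constant, so $\hat\theta_0=0$. Finally, $\mu\hat u_0=\hat u_1=0$. This contradicts $(\hat\theta_0,\hat u_0)\ne0$, and convergence has probability zero. ∎
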